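# Identifiability Conditions for Linear Pure Measurement Models: A Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Before the causal relations among latent variables can be learned, one must know how many latent variables there are and which measured variables are their pure children. Xie, Zeng, Chen, He, Geng and Zhang gave conditions under which this pure measurement model is identifiable. This paper gives a short, self-contained proof of such conditions. The setting is a linear acyclic model with independent finite-variance noises and faithful covariances and tetrads. Every measured variable has a latent parent and no latent child, and every latent variable has at least two pure children. We first determine exactly which candidates are compatible with the vanishing covariances and tetrads. We then show that non-Gaussian noise singles out the true one. Finally, for arbitrary noise distributions, we give sufficient conditions that cannot be weakened in terms of the graph and the set of Gaussian noises. The proof sets edge coefficients to 0 or 1 and differentiates a log-characteristic function twice. It needs neither the Tetrad Representation Theorem, nor the graphical criteria for the Generalized Independent Noise condition, nor the Darmois–Skitovich theorem.

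## 1. Introduction

Many quantities studied in psychology, economics and the social sciences are seen only through noisy indicators. A standard way to learn their causal structure is to find a pure measurement model first, and then use its indicators as proxies for the latent variables [2, 3]. This paper concerns the first step.

Methods for this step are of two kinds. The first kind uses vanishing tetrads of the covariance matrix and assumes three pure children per latent variable [3, 4]. Its theory rests on the Tetrad Representation Theorem [2] or, more generally, on trek separation [5]. The second kind uses Triad constraints [6] or the Generalized Independent Noise (GIN) condition [7]. It needs only two pure children, but assumes non-Gaussian noises and no edges between measured variables. Its theory rests on the Darmois–Skitovich theorem.

Xie et al. [1] combined the two kinds, assuming two pure children and allowing edges between measured variables. They showed that second-order statistics give a set of candidate models and that non-Gaussianity gives uniqueness. They also gave sufficient conditions for arbitrary noise distributions. Their treatment works with choke points and quotes the graphical criteria for GIN.

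The closest later work is by Li, Zhang and Liu [8]. They find by tetrads the pairs that appear in Proposition 1 below, and separate pure from impure pairs by independence tests under partial non-Gaussianity. An edge between two children of one latent variable can also be detected by cumulants [9, 10], provided suitable higher cumulants exist and are nonzero.

Our simplification is to examine three linear forms at once, in place of the independence of two. The forms can be chosen so that no noise enters all three if a pair is pure, and exactly one does otherwise. A single term cannot cancel, so no theorem is needed to rule out cancellation. For the faithful models with two pure children defined in Section 2, we prove the following.

1. The pure measurement models compatible with the vanishing covariances and tetrads form an explicit list (Theorem 1).
2. If the noises are non-Gaussian, the pure measurement model is identified, even with edges between measured variables (Theorem 2). The whole proof is Lemmas 1 and 3 and Propositions 1 and 3.
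3. With no prior knowledge of the noise distributions, it is identified whenever two local Gaussian configurations are absent. No weaker condition on the graph and the set of Gaussian noises suffices (Theorem 3).

Several ingredients are borrowed. Lemma 1 is the easy direction of trek separation, proved by a standard specialization of parameters [2, 5]. The statement of Proposition 1 and the idea behind condition (N1) are credited to [1, 8]. The variables $R$ and $W$ below are the pseudo-residuals of [6]. Differentiating log-characteristic functions is classical, and Yeredor [11] used their Hessians away from the origin for source separation. I have not seen the tests in Propositions 3 and 4 used for this problem before.

I had access only to the abstract, introduction and section excerpts of [1], and the details of [8] are reported from memory. The theorems below are therefore my own formulations of the three results announced in [1]. Theorems 1 and 3 include converses, so that their strength can be checked independently of the wording there.

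## 2. Notation and Graph Terminology

Let $G$ be a finite directed acyclic graph whose vertices are the measured variables $\mathbf X$ and the latent variables $\mathbf L$. We write $x,y,u,v,w,z$ for measured variables and $L,M,N$ for latent ones. A *trek* is a path without colliders. Two vertices are joined by a trek exactly when they have a common ancestor, each vertex counting as its own ancestor.

Write $\sigma_{xy}=\operatorname{Cov}(x,y)$. The *tetrad* of four distinct measured variables is

$$\tau(xy|uv)=\sigma_{xu}\sigma_{yv}-\sigma_{xv}\sigma_{yu}.$$

**Definition 1 (Linear latent variable model).** Such a model on $G$ satisfies the following.

- Each variable $V$ is a linear combination of its parents, with nonzero coefficients, plus a noise $\varepsilon_V$. The noises are independent and centered, with variances $0<s_V<\infty$.
- Each measured variable has at least one latent parent and no latent child.
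- (Faithfulness) A covariance or tetrad of measured variables is zero only if it is identically zero as a polynomial in the edge coefficients and noise variances.

This includes 1-factor models, where each measured variable has exactly one latent parent. On any given graph, faithfulness holds for generic parameters. The *zero pattern* of a model is its set of vanishing covariances and tetrads.

**Definition 2 (Pure measurement model).** A measured variable is a *pure child* of $L$ if $L$ is its only neighbor. The *pure cluster* $C(L)$ is the set of all pure children of $L$. The *pure measurement model* is the family $\{C(L):L\in\mathbf L\}$.

**Assumption 1 (Two pure children).** $|C(L)|\ge2$ for every latent variable $L$.

From now on, *model* means a model satisfying Definition 1 and Assumption 1. Identifying its pure measurement model includes determining the number of latent variables.

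**Definition 3 (Linked pair).** Measured variables $x,y$ form a *linked pair* with *parent* $L$ and *source* $x$ if the edges at $x$ or $y$ are exactly $L\to x$, $L\to y$ and $x\to y$.

Both a linked pair and a pair of pure children of $L$ satisfy

$$x=aL+\varepsilon_x,\qquad y=bL+cx+\varepsilon_y,\qquad ab\ne0,\tag{1}$$

with $c=0$ exactly in the pure case. No other variable involves $\varepsilon_x$ or $\varepsilon_y$. Hence, for every measured $w\notin\{x,y\}$,

$$\sigma_{xw}=a\operatorname{Cov}(L,w),\qquad \sigma_{yw}=(b+ac)\operatorname{Cov}(L,w).\tag{2}$$

## 3. Identifiability with Second-Order Statistics

This section answers two questions, in Propositions 1 and 2 respectively.

- **Q1.** Which groups of variables do the tetrads detect?
- **Q2.** Which of these groups might share a latent parent?

**Lemma 1.** We have $\sigma_{xu}\neq0$ if and only if a trek joins $x$ and $u$. Moreover, $\tau(xy|uv)\ne0$ if some subgraph of $G$ has a trek between $x$ and $u$, a trek between $y$ and $v$, and none between $x$ and $v$. In particular, this holds if the first two treks can be chosen vertex-disjoint.

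*Proof.* Variables with no common ancestor are independent. Now give the edges of a subgraph coefficient 1, all other edges coefficient 0, and all noises variance 1. Two variables then have positive covariance if the subgraph joins them by a trek, and zero covariance otherwise. The polynomial in question is thus positive at this point. By faithfulness, it is nonzero at the true parameters. ∎

Call distinct $x,y$ *twins* if $\tau(xy|uv)=0$ for all distinct $u,v\in\mathbf X\setminus\{x,y\}$.

**Proposition 1 (Finding clusters).** Two measured variables are twins if and only if they lie in the same pure cluster or form a linked pair.

*Proof.* Sufficiency follows from (2). Conversely, let $x,y$ be twins that do not lie in the same pure cluster. By Assumption 1, every latent variable then has a pure child outside $\{x,y\}$.

Suppose $L\to x$ and $M\to y$ with $L\neq M$. Choosing such children $u$ of $L$ and $v$ of $M$ gives disjoint treks $x\leftarrow L\to u$ and $y\leftarrow M\to v$, contrary to Lemma 1. So $x$ and $y$ have the same, unique, latent parent $L$.

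Let $u\in C(L)\setminus\{x,y\}$. If $y$ had a measured neighbor $v\ne x$, then $v\neq u$, and the edge between $y$ and $v$ would be a trek disjoint from $x\leftarrow L\to u$. So $y$ has no such neighbor, and the same holds with $x$ and $y$ interchanged. The only other possible edge at $x$ or $y$ joins them. It is present, since otherwise both would lie in $C(L)$. ∎

Call a maximal set of two or more mutual twins a *block*. Pure clusters and linked pairs are pairwise disjoint, so **the blocks are exactly the pure clusters and the linked pairs**. It remains to decide which two-element blocks are linked.

**Definition 4 (Attached block).** A two-element block $B$ is *attached* to another block $C$ if, for all $x\in B$ and all distinct $u,v\in C$,

- $\sigma_{xu}\ne0$, and
- $\tau(xu|vw)=0$ for every measured $w\notin B\cup\{u,v\}$.

**Definition 5 (Pendant).** A latent variable $L$ is *pendant* on a latent variable $M$ if its neighbors are exactly $M$ and two pure children and, in case $L\to M$, the variable $M$ has no other parent.

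**Proposition 2 (Relating clusters).**

(i) A linked pair is attached to the pure cluster of its parent, and to no other pure cluster.

(ii) If $C(L)$ is attached to $C(M)$, then $L$ is pendant on $M$.

*Proof.* Let $B$ be the pair in question and $L$ its parent. Take $x\in B$ and distinct $u,v\in C(M)$.

(i) Suppose $L=M$. As $z$ ranges outside $B\cup\{u\}$, both $\sigma_{xz}$ and $\sigma_{uz}$ are fixed multiples of $\operatorname{Cov}(M,z)$, so the required tetrads vanish. Also $\sigma_{xu}\neq0$ by Lemma 1. If $L\ne M$, take $w\in C(L)$. The treks $x\leftarrow L\to w$ and $u\leftarrow M\to v$ are disjoint, so $\tau(xu|vw)=-\tau(xu|wv)\ne0$.

(ii) Suppose $L$ has a neighbor outside $B\cup\{M\}$. Let $w$ be that neighbor if it is measured, and one of its pure children otherwise. The resulting trek from $x$ through $L$ to $w$ is disjoint from $u\leftarrow M\to v$, which contradicts attachment. So there is no such neighbor, and $\sigma_{xu}\ne0$ forces $L$ to be adjacent to $M$.

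Finally, suppose $L\to M\leftarrow N$ with $N\neq L$, and take $w\in C(N)$. Keep these two edges and the edges into $x,u,v,w$. This subgraph has treks between $x,v$ and between $u,w$, and none between $x,w$. Thus $\tau(xu|vw)\ne0$, again a contradiction. ∎

The next lemma shows that a pendant can imitate a linked pair. It is used only for the converse parts of Theorems 1 and 3.

**Lemma 2 (Exchange).** Let $L$ be pendant on $M$ in $G$, with $C(L)=\{x,y\}$. Form $G'$ by deleting $L$ and adding $M\to x$, $M\to y$ and $x\to y$.

(i) Models on $G$ and $G'$ have the same zero pattern. The covariance matrix of $\mathbf X$ in any model on $G$ also arises from a model on $G'$.

(ii) Suppose that $\varepsilon_L$ and $\varepsilon_x$ are Gaussian, and also $\varepsilon_M$ in case $L\to M$. Then the distribution of $\mathbf X$ also arises from a model on $G'$.

*Proof.* If $L\to M$, reverse this edge by taking as new noises $M$ itself and the residual of $L$ regressed on $M$. Both orientations parametrize the same covariance matrices of $(L,M)$. In case (ii), the new noises are independent Gaussians.

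After rescaling $L$, we may therefore assume $L=M+\varepsilon_L$, $x=aL+\varepsilon_x$ and $y=\beta L+\varepsilon_y$. Put

$$\varepsilon'_x=a\varepsilon_L+\varepsilon_x,\qquad c=\frac{a\beta s_L}{s'_x},\qquad \varepsilon'_y=(\beta\varepsilon_L-c\varepsilon'_x)+\varepsilon_y,\qquad b=\beta-ac=\frac{\beta s_x}{s'_x},$$

where $s'_x,s'_y$ denote the variances of the new noises. Then

$$x=aM+\varepsilon'_x,\qquad y=bM+cx+\varepsilon'_y.$$

The term in parentheses is uncorrelated with $\varepsilon'_x$. Hence the new noises are uncorrelated, and in case (ii) they are independent.

We have $s'_y=s_y+bcs'_x/a$, so the new parameters lie in the open set

$$0<bcs'_x/a<s'_y.$$

Every point of this set is attained, by taking

$$\beta=b+ac,\qquad s_L=\frac{cs'_x}{a\beta},\qquad s_x=\frac{bs'_x}{\beta},\qquad s_y=s'_y-\frac{bcs'_x}{a}.$$

These variances are positive because $b$, $ac$ and $\beta$ have the same sign. A polynomial that vanishes on a nonempty open set vanishes identically. So the same covariances and tetrads vanish identically on $G$ and $G'$, and the new parameters are faithful. Both claims follow. ∎

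Call a family of blocks a *candidate* if every block it omits is attached to one of its members. The candidates depend only on the zero pattern.

**Theorem 1 (Second-order identifiability).** For any model, the candidates are exactly the pure measurement models of the models on $\mathbf X$ with the same zero pattern. In particular, the true pure measurement model is a candidate. In general, the covariance matrix does not determine it.

*Proof.* By Propositions 1 and 2(i), the pure measurement model of any model with this zero pattern is a candidate.

Conversely, fix a candidate. We change the graph in steps, each time choosing generic parameters. By Lemma 2(i), no step changes the zero pattern. First replace each linked pair by the pure cluster of a new latent child of its parent, so that all blocks become pure. Then take the omitted blocks one at a time. Each is attached to a retained block, and both are still pure. By Proposition 2(ii), the parent of the omitted block is a pendant, and Lemma 2 turns the block into a linked pair. At the end, the pure clusters are exactly the retained blocks.

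The last claim follows from Lemma 2(i), since $G'$ has one latent variable fewer than $G$. ∎

## 4. Identifiability with High-Order Statistics

We now give a test that separates linked pairs from pure ones.

**Assumption 2 (Non-Gaussianity).** No noise is Gaussian.

Every variable is a linear form in the noises. A noise *enters* a form if its coefficient there is nonzero.

**Definition 6 (Flat triple).** A triple $(A_1,A_2,A_3)$ of linear combinations of measured variables is *flat* if

$$K(t)=\frac{\partial^2}{\partial t_1\,\partial t_2}\log \mathbb E\,e^{i(t_1A_1+t_2A_2+tA_3)}\Big|_{t_1=t_2=0}$$

is constant for $t$ near 0.

The derivative exists near 0 because the variances are finite. Flatness is a property of the distribution of $\mathbf X$.

**Lemma 3.** If no non-Gaussian noise enters all three of $A_1,A_2,A_3$, the triple is flat. If exactly one does, it is not flat.

*Proof.* Write $A_k=\sum_j\alpha_{kj}\varepsilon_j$, and let $\psi_j$ be the log-characteristic function of $\varepsilon_j$ near 0. By independence,

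$$K(t)=\sum_j\alpha_{1j}\alpha_{2j}\,\psi_j''(\alpha_{3j}t).$$

The $j$th term is constant if $\alpha_{1j}\alpha_{2j}\alpha_{3j}=0$ or $\varepsilon_j$ is Gaussian. In all other cases it is nonconstant. Indeed, if $\psi_j''$ is constant near 0, then the characteristic function of $\varepsilon_j$ agrees near 0 with a Gaussian one. So $\varepsilon_j$ has the moments of a Gaussian law, and such a law is determined by its moments [12, Ch. XV]. ∎

Let $\{x,y\}$ be a two-element block. If some other measured variable $w$ is correlated with both $x$ and $y$, choose one and put

$$R=\sigma_{yw}\,x-\sigma_{xw}\,y.$$

Call the block *rejected* if such a $w$ exists and $(R,x,y)$ is not flat. Larger blocks are never rejected.

**Proposition 3 (Detecting linked pairs).** A block is rejected if and only if it is a linked pair whose source has non-Gaussian noise.

*Proof.* For a linked pair, any pure child of its parent can serve as $w$, by Lemma 1. So we may assume that the block has two elements and that $w$ exists. Interchanging $x$ and $y$ does not change which noises enter all of $R,x,y$, so we may use the labeling of (1). By (1) and (2),

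$$R=\operatorname{Cov}(L,w)\,(b\varepsilon_x-a\varepsilon_y),\qquad \operatorname{Cov}(L,w)\neq0.$$

The only noise entering both $R$ and $x$ is $\varepsilon_x$. It enters $y$ exactly when $c\neq0$, that is, when the pair is linked. Apply Lemma 3. ∎

**Theorem 2 (High-order identifiability).** Suppose a model satisfies Assumption 2, or only the following condition.

> **(N1)** The source of every linked pair has non-Gaussian noise.

Then its pure measurement model is the family of unrejected blocks. Among such models, it is therefore determined by the distribution of $\mathbf X$.

*Proof.* By Proposition 1, the blocks are the pure clusters and the linked pairs. By Proposition 3, exactly the linked pairs are rejected. ∎

## 5. Identifiability with Arbitrary Noise Distributions

If nothing is known about the noises, an unrejected block might be a linked pair with Gaussian source noise. Lemma 3 lets us test this possibility too.

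**Definition 7 (Flatly attached block).** A block $B$ attached to $C$ is *flatly attached* to $C$ if, for some labeling $B=\{x,y\}$ and some distinct $u,v\in C$, the triples $(W,z,z)$ with $z\in\{x,y,v\}$ are all flat. Here

$$W=x-\kappa u,\qquad \kappa=\sigma_{xv}/\sigma_{uv}.$$

Note that $\sigma_{uv}\neq0$ by Lemma 1, that $\kappa\ne0$ by attachment, and that $\operatorname{Cov}(W,v)=0$.

**Definition 8 (Gaussian pendant).** A variable $L$ pendant on $M$ is a *Gaussian pendant* if the following noises are Gaussian: $\varepsilon_L$, the noise of at least one pure child of $L$, and, in case $L\to M$, also $\varepsilon_M$.

**Proposition 4 (Testing unrejected pairs).**

(i) An unrejected linked pair with parent $M$ is flatly attached to $C(M)$.

(ii) If $C(L)$ is flatly attached to $C(M)$, then $L$ is a Gaussian pendant.

*Proof.* In both parts $u,v\in C(M)$. Write $u=mM+\varepsilon_u$.

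(i) Let $x=aM+\varepsilon_x$ be the source. Then $\kappa=a/m$ and $W=\varepsilon_x-\kappa\varepsilon_u$. The noise $\varepsilon_x$ is Gaussian by Proposition 3, and $\varepsilon_u$ enters none of $x,y,v$. All three triples are flat by Lemma 3.

(ii) By Proposition 2(ii), $L$ is pendant on $M$. Take $x,y,u,v$ as in Definition 7 and write $x=aL+\varepsilon_x$. There are two cases.

- If $L=gM+\varepsilon_L$, then $\kappa=ag/m$ and $W=a\varepsilon_L+\varepsilon_x-\kappa\varepsilon_u$.
- If $L=\varepsilon_L$ and $M=gL+\varepsilon_M$, then $W=\delta\varepsilon_L-\kappa m\varepsilon_M+\varepsilon_x-\kappa\varepsilon_u$, where $\delta=a-\kappa mg$. The equation $\operatorname{Cov}(W,v)=0$ gives $\delta g s_L=\kappa m s_M$, so $\delta\ne0$.

Now apply Lemma 3 to one triple at a time. In both cases, the only noise common to $W$ and $y$ is $\varepsilon_L$, so it is Gaussian. The noises common to $W$ and $x$ are $\varepsilon_L$ and $\varepsilon_x$, so $\varepsilon_x$ is Gaussian. In the second case, those common to $W$ and $v$ are $\varepsilon_L$ and $\varepsilon_M$, so $\varepsilon_M$ is Gaussian. ∎

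Call a candidate *admissible* if it contains no rejected block and every unrejected block it omits is flatly attached to one of its members. The admissible candidates depend only on the distribution of $\mathbf X$.

**Theorem 3 (Identifiability with arbitrary noise distributions).** Consider a model with any noise distributions allowed by Definition 1, and the following condition.

> **(N2)** There is no Gaussian pendant.

(i) The true pure measurement model is admissible.

(ii) If (N1) and (N2) hold, it is the only admissible candidate. Consequently, every model with the same distribution of $\mathbf X$, whatever its noises, has the same pure measurement model.

(iii) If (N1) or (N2) fails, then some model with the same graph, and Gaussian noises at exactly the same vertices, shares its distribution of $\mathbf X$ with a model having a different number of latent variables.

*Proof.* (i) Combine Propositions 1, 2(i), 3 and 4(i).

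(ii) By (N1), every linked pair is rejected, so an admissible candidate consists of pure clusters. No pure cluster is rejected, so an omitted one would be flatly attached to another pure cluster. By Proposition 4(ii), this contradicts (N2). The consequence follows by applying (i) to the other model.

(iii) If (N2) fails, apply Lemma 2(ii) to the model itself.

If (N1) fails at a linked pair $x\to y$ with parent $M$, replace the three edges of the pair by $M\to L$, $L\to x$ and $L\to y$, with $L$ new. On this graph choose generic parameters and a Gaussian $\varepsilon_L$. At every other vertex, choose a noise that is Gaussian exactly when the original one is. In particular, $\varepsilon_x$ is Gaussian.

Lemma 2(ii) gives a model on the original graph with the same distribution of $\mathbf X$ as this new model. Its noise $\varepsilon'_x$ is Gaussian. Its noise $\varepsilon'_y$ is $\varepsilon_y$ plus an independent Gaussian. Dividing characteristic functions shows that $\varepsilon'_y$ is Gaussian exactly when $\varepsilon_y$ is. The remaining noises are unchanged. ∎

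Assumption 2 implies both (N1) and (N2). By (iii), so does every condition on the graph and the set of Gaussian noises that guarantees identifiability among all models.

**Example 1.** Let $M$ have three pure children and one latent child $L$, and let $L$ have two pure children $x,y$. The candidates are $\{C(M),\{x,y\}\}$ and $\{C(M)\}$. The first is identified if $\varepsilon_L$ is non-Gaussian, or if both $\varepsilon_x$ and $\varepsilon_y$ are. In every other case, Lemma 2(ii) produces the same distribution with a single latent variable.

## 6. An Algorithm for Learning Pure Measurement Models

The proofs give a population-level procedure with the same outline as the LPMM algorithm of [1].

> **Algorithm 1.**
>
> **Input:** the distribution of $\mathbf X$ in a model.
>
> 1. Find the twins and form the blocks.
> 2. For each two-element block, decide whether it is rejected, and to which blocks it is attached or flatly attached.
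>
> **Output:** all admissible candidates.

By Theorem 3, the output always contains the true pure measurement model. Under (N1) and (N2), it contains nothing else. If (N1) is known in advance, one simply returns the unrejected blocks.

## 7. Conclusion and Further Research

In a faithful linear model with two pure children per latent variable, tetrads find the pure clusters together with one kind of impostor, the linked pair. The source noise of a linked pair is the only noise entering all three of $R$, $x$ and $y$. One mixed derivative therefore exposes the pair whenever that noise is non-Gaussian. The same calculation gives the conditions for arbitrary noise distributions.

These results concern the population distribution. Designing finite-sample tests of flatness, and comparing them with GIN-based tests, is left to further research.
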